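\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Result}{Result}
\newtheorem{Remark}{Remark}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of superefficiency under stratified spatial sampling, with the exact H\"older range for normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial totals are often estimated by dividing a planar region into $n$ strata and observing one uniform point in each. Barabesi, Franceschi and Marcheselli (2012) showed that the resulting unbiased estimator has variance $O(n^{-1-\alpha})$ for a H\"older attribute and $O(n^{-\min(1+\alpha,3/2)})$ for a piecewise H\"older attribute. We obtain both rates, with explicit constants, from one elementary inequality in which the strata enter only through their largest diameter. The accompanying claim of large-sample normality is not true as stated. We prove it for H\"older exponents $\alpha\geq1/2$, and show that it can fail for every smaller exponent and for piecewise H\"older attributes.
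\end{abstract}

\section{Introduction}

Many environmental surveys measure an attribute which is defined at every point of a region $A$ in the plane. In design-based inference the attribute is a fixed bounded function $y$, the sample sites are the only source of randomness, and the usual target is
\[
T=\int_Ay(u)\dd u
\]
[Cordy (1993), Stevens (1997)]. Placing $n$ sites independently and uniformly on $A$ gives a variance of order $n^{-1}$. Placing one site in each of $n$ small strata does better, as has long been known for square grids [see, e.g., Haber (1966)].

Strata of general shape were studied by Barabesi, Franceschi and Marcheselli (2012), referred to below as BFM. Their main theorem is that the stratified estimator is unbiased and ``superefficient,'' with the two variance orders quoted in the abstract. The proof works stratum by stratum. It first selects, by connectedness, a point at which $y$ equals its stratum mean. For piecewise H\"older functions it then separates the strata which meet a discontinuity from the others, and uses an unproved bound on their number. He and Owen (2016) carry out such a count for equal-size strata generated by the Hilbert curve. Brandolini et al.\ (2019) handle smooth and discontinuous integrands together, on metric measure spaces with strata of comparable size, by means of Haj{\l}asz--Besov spaces and the Marcinkiewicz--Zygmund inequality.

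In this paper the strata are removed at the first step. The variance is an integral over pairs of points lying in a common stratum, so it is at most the same integral over \emph{all} pairs of nearby points. What remains is a one-dimensional question: how likely is a short segment to cross a discontinuity? No stratum is classified or counted, no function space is introduced, and neither connectedness nor a lower bound on the stratum areas is needed. The whole proof consists of Results~\ref{R1} and~\ref{R2} in the Appendix.

The ingredients of this proof are classical. Expressing sampling variances through squared differences is routine in spatial statistics [see, e.g., Mat\'ern (1960)], and so is the use of a modulus of continuity in approximation by step functions [DeVore and Lorentz (1993)]. The bound for crossing segments is of Buffon's needle type, and is familiar from the relation between perimeter and covariogram [see Galerne (2011)]. The simplification lies in combining them.

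BFM also assert that the estimator is asymptotically normal for all H\"older and piecewise H\"older functions. This assertion cannot be proved in full, because it is false. We establish it for exactly those H\"older exponents for which it holds, namely $\alpha\geq1/2$. As in BFM, and as in the treatment of continuously differentiable integrands by He and Zhu (2019), normality is deduced from a lower bound on the variance. BFM assume their lower bound without proof, whereas ours is proved, so this part is longer than theirs. We have not found the threshold $1/2$ in earlier work.

\section{Spatial total estimation}

Let $A\subset\bbr^2$ be a bounded Borel set and $y$ a bounded Borel function on $A$, and put $M=\sup y-\inf y$. Area is denoted by $a(\cdot)$ and Lebesgue measure on the line by $l(\cdot)$. For each $n$, the strata $A_1,\ldots,A_n$ are Borel sets of positive area, with union $A$, which overlap only in null sets. The sites $V_1,\ldots,V_n$ are independent, with $V_i$ uniform on $A_i$. We write
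\[
\widehat T_n=\sum_{i=1}^na(A_i)y(V_i),\qquad
\sigma_n^2=\Var[\widehat T_n],\qquad
d_n=\max_i\operatorname{diam}(A_i).
\]
The two design conditions of BFM are
\begin{align}
d_n^2&\leq bn^{-1},\label{diam}\\
a(A_i)&\geq cn^{-1},\qquad i=1,\ldots,n,\label{area}
\end{align}
where $b$ and $c$ are positive constants. Condition (\ref{area}) is not used in this section.

For a lag $h\in\bbr^2$, consider the unnormalized variogram
\[
\gamma(h)=\int_{A\cap(A-h)}\bigl(y(u+h)-y(u)\bigr)^2\dd u.
\]
Whatever the strata, $\widehat T_n$ is unbiased for $T$ and
\begin{equation}\label{key}
\sigma_n^2\leq\frac12\int_{\|h\|\leq d_n}\gamma(h)\dd h
\end{equation}
(Result~\ref{R1} in the Appendix).

The function $y$ is H\"older with exponent $\alpha\in(0,1]$ if
\begin{equation}\label{holder}
|y(u)-y(v)|\leq H\|u-v\|^\alpha
\end{equation}
for some constant $H$ and all $u,v\in A$. It is piecewise H\"older if $A$ has a finite partition such that (\ref{holder}) holds whenever $u$ and $v$ belong to the same piece, and the union $B$ of the boundaries of the pieces has finite length $\lambda$. Length means one-dimensional Hausdorff measure, so any finite union of rectifiable curves is allowed. (Remark~\ref{rel} covers the variant in which the outer boundary of $A$ is left out of $B$.) For a H\"older function we set $\lambda=0$. In both cases
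\begin{equation}\label{vario}
\gamma(h)\leq a(A)H^2\|h\|^{2\alpha}+M^2\lambda\|h\|
\end{equation}
(Result~\ref{R2} in the Appendix). Since $\frac12\int_{\|h\|\leq d}\|h\|^s\dd h=\pi d^{2+s}/(2+s)$, substituting (\ref{vario}) into (\ref{key}) gives
\begin{equation}\label{main}
\sigma_n^2\leq\frac{\pi a(A)H^2}{2+2\alpha}\,d_n^{2+2\alpha}+\frac{\pi M^2\lambda}{3}\,d_n^3.
\end{equation}
Under condition (\ref{diam}), therefore,
\[
\sigma_n^2=
\begin{cases}
O(n^{-1-\alpha}),&\text{if $y$ is H\"older},\\
O\bigl(n^{-\min(1+\alpha,3/2)}\bigr),&\text{if $y$ is piecewise H\"older}.
\end{cases}
\]
This is the superefficiency theorem of BFM.

The argument also closes a gap. In the piecewise case BFM assume only (\ref{diam}) and state that $O(n^{1/2})$ strata meet $B$. That need not be so: a single square crossed by $B$ may be cut into $n/2$ strips, all of which meet $B$. Inequality (\ref{main}) is unaffected by such subdivisions.

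\section{Large-sample normality}

Suppose that (\ref{diam}) and (\ref{area}) hold, and that $y$ is nonconstant on some open disc contained in $A$. When $A$ is a connected open set or the closure of one, and $y$ is continuous, the last assumption just says that $y$ is nonconstant. Something of the kind is unavoidable: if $A$ consists of two separated squares and $y$ is constant on each, then $\sigma_n=0$ for large $n$.

Under these assumptions, if $y$ is H\"older with exponent $\alpha\geq1/2$, then
\begin{equation}\label{lower}
n^{5/2}\sigma_n^2\rightarrow\infty
\end{equation}
and
\begin{equation}\label{clt}
\frac{\widehat T_n-T}{\sigma_n}\stackrel{\mathcal L}{\longrightarrow}N(0,1)
\end{equation}
(Results~\ref{R3} and~\ref{R4} in the Appendix). The idea is that a continuous function has to pass through the values lying between the stratum means, and the H\"older condition prevents it from doing so too quickly.

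The restriction on $y$ is necessary, even with equal-size strata on the unit square. For each $\alpha<1/2$ there is a nonconstant H\"older function of exponent $\alpha$ for which (\ref{clt}) fails (Result~\ref{R5} in the Appendix). It also fails for a piecewise constant function (Remark~\ref{piece}). The source of the error in BFM is their Remark~1, which asserts that $\liminf_n\sum_i\Var[y(V_i)]>0$ for nonconstant $y$. This is false for every exponent $\alpha<1$ (Remark~\ref{false}).

\section{An application to canopy coverage estimation}

The example motivating BFM is line-intercept sampling of a vegetated set $C\subset A$. A transect of length $L$ and unit direction $e$ is centered at each site, and the covered fraction
\[
y(u)=\int_{-1/2}^{1/2}\mathbf 1_C(u+sLe)\dd s
\]
is recorded. If every transect meeting $C$ has its center in $A$, then $T=a(C)$.

Inequality (\ref{key}) applies without any study of the smoothness of $y$. Let the boundary of $C$ have finite length $\lambda$. Jensen's inequality and the crossing bound (\ref{buffon}) in the Appendix give
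\[
\gamma(h)\leq\int_{\bbr^2}\bigl(\mathbf 1_C(u+h)-\mathbf 1_C(u)\bigr)^2\dd u\leq\lambda\|h\|.
\]
Hence $\sigma_n^2\leq\pi\lambda d_n^3/3$, whatever the length and direction of the transects.

\section{Concluding remarks}

The variance orders of the one-per-stratum estimator depend on the design only through the largest stratum diameter, and on the attribute only through its variogram near the origin. Normality is more delicate, because a single stratum may carry almost all of the variance. For H\"older attributes with $\alpha\geq1/2$, conditions (\ref{diam}) and (\ref{area}) rule this out. For rougher or discontinuous attributes they do not, and normal confidence intervals require a further assumption, such as those in Remark~\ref{piece}.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{Result}\label{R1}
\emph{The estimator $\widehat T_n$ is unbiased and (\ref{key}) holds.}

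Unbiasedness follows from $a(A_i)\E[y(V_i)]=\int_{A_i}y(u)\dd u$. A variance is half the mean squared difference of two independent copies, so
\begin{equation}\label{pairs}
\sigma_n^2=\sum_{i=1}^na(A_i)^2\Var[y(V_i)]
=\frac12\sum_{i=1}^n\iint_{A_i\times A_i}\bigl(y(v)-y(u)\bigr)^2\dd u\dd v.
\end{equation}
The sets $A_i\times A_i$ overlap only in null sets, and they all lie in $\{(u,v)\in A\times A:\|v-u\|\leq d_n\}$. Integrating over this larger set and putting $v=u+h$ gives (\ref{key}).
\end{Result}

\begin{Result}\label{R2}
\emph{If $y$ is H\"older or piecewise H\"older, then (\ref{vario}) holds.}

The H\"older case is immediate. In the piecewise case, let $S_h$ be the set of $u\in\bbr^2$ for which the segment $[u,u+h]$ meets $B$. For $u\in A\setminus S_h$ the segment stays in one piece, so the integrand of $\gamma(h)$ is at most $H^2\|h\|^{2\alpha}$. On $S_h$ it is at most $M^2$. It remains to check that
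\begin{equation}\label{buffon}
a(S_h)\leq\lambda\|h\|.
\end{equation}
By the definition of length, $B$ is covered by sets of diameters $r_j\leq\varepsilon$ with $\sum_jr_j\leq\lambda+\varepsilon$. The points $u$ whose segment meets the $j$th set lie in a rectangle with sides $r_j$ and $\|h\|+r_j$. Thus $a(S_h)\leq(\lambda+\varepsilon)(\|h\|+\varepsilon)$, and we let $\varepsilon\rightarrow0$.
\end{Result}

\begin{Remark}\label{rel}
One may instead take the boundaries of the pieces relative to $A$, so that nothing is assumed about the outer boundary. Suppose that this smaller set $B$ lies on $k$ curves of total length $\lambda$, and that the strata are connected, as in BFM. A stratum containing a point $u$ at distance more than $d_n$ from $B$ misses $B$, and so lies in one piece. The other points $u$ are covered by at most $\lambda/d_n+k$ discs of radius $2d_n$. Integrating first over $v$ in (\ref{pairs}) gives
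\[
\sigma_n^2\leq\frac\pi2d_n^2\bigl(a(A)H^2d_n^{2\alpha}+4\pi M^2d_n(\lambda+kd_n)\bigr),
\]
which has the same order as before.
\end{Remark}

The remaining results concern normality only.

\begin{Result}\label{R3}
\emph{Let $f$ be a nonconstant function on $[0,1]$ with $|f(s)-f(t)|\leq H|s-t|^{1/2}$. Let $K$ be a positive integer, let $m_n\rightarrow\infty$ be integers, and let $g_n$ be a Borel function taking at most $K$ values on each interval $[(j-1)/m_n,j/m_n]$. Then}
\[
m_n^3\int_0^1(f-g_n)^2\dd t\rightarrow\infty.
\]

Suppose that this quantity is at most $C_1$ along a subsequence, and drop the index $n$. We first show that $f$ maps small sets to small sets, and then that its whole range is small.

Let $I$ be one of the $m$ intervals, let $\omega_I=l(f(I))$, and put $r=\omega_I/(4K)$. The open intervals of radius $2r$ centered at the values of $g$ on $I$ have total length at most $\omega_I$, so they do not cover the closed interval $f(I)$. Choose $t_0\in I$ with $f(t_0)$ uncovered. Then $|f-g|\geq r$ at all points of $I$ within distance $(r/H)^2$ of $t_0$. Since $\omega_I\leq Hm^{-1/2}$, we have $(r/H)^2\leq l(I)/16$, so these points have measure at least $(r/H)^2$. Consequently,
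\[
\omega_I^4\leq(4K)^4H^2\int_I(f-g)^2\dd t.
\]
The polygonal function $f_m$ interpolating $f$ at the points $j/m$ therefore satisfies
\[
\int_0^1|f_m'|^4\dd t\leq m^3\sum_I\omega_I^4\leq(4K)^4H^2C_1=:C_2^4.
\]
By H\"older's inequality, for finitely many disjoint intervals $[s_k,t_k]$,
\[
\sum_k|f_m(t_k)-f_m(s_k)|\leq C_2\Bigl(\sum_k(t_k-s_k)\Bigr)^{3/4}.
\]
As $f_m\rightarrow f$, the same holds for $f$. Choosing one such interval in each of finitely many components of an open set $G\subset(0,1)$, and taking suprema, we obtain
\begin{equation}\label{small}
l(f(G))\leq C_2\,l(G)^{3/4}.
\end{equation}

Now let $F$ be the set of values of $g$, which has at most $Km$ elements, and take
\[
G=\{t\in(0,1):\operatorname{dist}(f(t),F)>m^{-5/4}\}.
\]
Chebyshev's inequality gives $l(G)\leq C_1m^{-1/2}$. The rest of $(0,1)$ is mapped by $f$ into at most $Km$ intervals of length $2m^{-5/4}$. By (\ref{small}), the range of $f$ has length at most
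\[
C_2C_1^{3/4}m^{-3/8}+2Km^{-1/4}.
\]
This tends to $0$, so $f$ is constant, a contradiction.
\end{Result}

\begin{Result}\label{R4}
\emph{Let (\ref{diam}) and (\ref{area}) hold, and let $y$ be H\"older with exponent $\alpha\geq1/2$ and nonconstant on an open disc contained in $A$. Then (\ref{lower}) and (\ref{clt}) hold.}

Since $A$ is bounded, we may take $\alpha=1/2$. Put $\mu_i=\E[y(V_i)]$, and let $\bar y_n(u)=\mu_i$, where $i$ is the least index with $u\in A_i$. By (\ref{area}),
\begin{equation}\label{proj}
\sigma_n^2=\sum_{i=1}^na(A_i)\int_{A_i}(y-\mu_i)^2\dd u\geq\frac cn\int_A(y-\bar y_n)^2\dd u.
\end{equation}
Choose $p,q$ in the disc with $y(p)\neq y(q)$. For all $x$ in a small disc $D$ about the origin, the segment $[p+x,q+x]$ lies in $A$, and $y$ differs at its two ends. Define
\[
f_x(t)=y\bigl(p+x+t(q-p)\bigr),\qquad g_{x,n}(t)=\bar y_n\bigl(p+x+t(q-p)\bigr),
\]
and divide the segment into $m_n=\lceil n^{1/2}\rceil$ equal parts. The strata meeting any one part lie in a disc of radius $(\|q-p\|+b^{1/2})n^{-1/2}$. By (\ref{area}), there are at most $\pi(\|q-p\|+b^{1/2})^2/c$ of them. Hence Result~\ref{R3} applies to $f_x$ and $g_{x,n}$ for every $x\in D$. Fubini's theorem and Fatou's lemma now give
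\[
m_n^3\int_A(y-\bar y_n)^2\dd u\geq\int_Dm_n^3\int_0^1(f_x-g_{x,n})^2\dd t\dd x\rightarrow\infty.
\]
Together with (\ref{proj}), this proves (\ref{lower}).

Finally, $\widehat T_n-T$ is the sum of the independent centered variables $X_i=a(A_i)(y(V_i)-\mu_i)$. Since $a(A_i)\leq d_n^2$, we have $|X_i|\leq Hd_n^{5/2}=O(n^{-5/4})$, which is $o(\sigma_n)$ by (\ref{lower}). For each $\varepsilon>0$, the Lindeberg sum $\sigma_n^{-2}\sum_i\E[X_i^2\mathbf 1\{|X_i|>\varepsilon\sigma_n\}]$ is thus zero for large $n$. The Lindeberg central limit theorem yields (\ref{clt}).
\end{Result}

\begin{Result}\label{R5}
\emph{Let $0<\alpha<1/2$ and $A=[0,1]^2$. For $n=m^2$, let the strata be the grid squares of side $\delta=1/m$. There is a nonconstant H\"older function of exponent $\alpha$ for which $(\widehat T_n-T)/\sigma_n$ has a nonnormal limit along a subsequence.}

We use a standard category argument. Let $\mathcal X$ be the Banach space obtained by closing the Lipschitz functions on $A$ in the norm
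\[
\|y\|_\alpha=\sup|y|+\sup_{u\neq v}\frac{|y(u)-y(v)|}{\|u-v\|^\alpha}.
\]
If $0<w\leq1$ and a function $g$ is bounded by $s$ and has Lipschitz constant at most $s/w$, then $|g(u)-g(v)|\leq2s\min(1,\|u-v\|/w)$, whence
\begin{equation}\label{interp}
\|g\|_\alpha\leq3sw^{-\alpha}.
\end{equation}
Fix a Lipschitz function $y$. We perturb it in two steps.

First we flatten it. Choose $\beta$ with $2<\beta<1/\alpha$ and put $w=\delta^\beta$. Let $\phi$ be the continuous function on $[0,1]$ which, for $j=0,\ldots,m-1$, equals $j\delta$ on $[j\delta,(j+1)\delta-w]$ and then rises linearly to the value $(j+1)\delta$ at the point $(j+1)\delta$. Set $y_m(u)=y(\phi(u_1),\phi(u_2))$. The difference $y_m-y$ is $O(\delta)$ and has Lipschitz constant $O(\delta/w)$, so $\|y_m-y\|_\alpha=O(\delta^{1-\alpha\beta})\rightarrow0$ by (\ref{interp}). On each stratum, $y_m$ oscillates by $O(\delta)$ and is constant outside a fraction $2w/\delta$ of the area. Hence, uniformly in $i$,
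\begin{equation}\label{flat}
\Var[y_m(V_i)]=O(\delta^{1+\beta}).
\end{equation}
The estimation error for $y_m$ thus has variance $m^2\delta^4O(\delta^{1+\beta})=o(\delta^5)$.

Next we add a bump in the corner stratum $A_1=[0,\delta]^2$. Let $\psi(u)=\operatorname{dist}(u,\bbr^2\setminus A)$ and $\psi_m(u)=\delta^{1/2}\psi(u/\delta)$. By (\ref{interp}), $\|\psi_m\|_\alpha=O(\delta^{1/2-\alpha})\rightarrow0$. The estimation error for $\psi_m$ is $\kappa\delta^{5/2}W_m$, where $\kappa>0$ is a constant and $W_m$ is $\psi(V_1/\delta)$ standardized to mean $0$ and variance $1$. The law of $W_m$ is bounded and does not depend on $m$.

Write $Z_m(z)$ for the standardized error when the attribute is $z$ and $n=m^2$; it is defined when the variance is positive. The error is linear in the attribute, so the two steps show that
\[
y_m+\psi_m\rightarrow y\quad\text{in }\mathcal X,\qquad
\E\bigl[(Z_m(y_m+\psi_m)-W_m)^2\bigr]\rightarrow0.
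\]
Consequently, for each $N$, the set
\[
\mathcal O_N=\bigl\{z\in\mathcal X:\text{ for some }m\geq N,\ Z_m(z)\text{ is defined and }\E[(Z_m(z)-W_m)^2]<1/N\bigr\}
\]
is dense. It is also open, because for fixed $m$ the error is a continuous map from $\mathcal X$ to $L^2$. By Baire's theorem, some $z$ belongs to every $\mathcal O_N$. This $z$ is nonconstant, and a subsequence of $Z_m(z)$ converges in distribution to the common law of the $W_m$, which is not normal.
\end{Result}

\begin{Remark}\label{false}
For any $\alpha<1$, carry out the flattening step with $1<\beta<1/\alpha$. By (\ref{flat}), $\sum_i\Var[y_m(V_i)]=O(\delta^{\beta-1})\rightarrow0$. The functions $z\in\mathcal X$ with $\sum_i\Var[z(V_i)]<1/N$ for some $m\geq N$ therefore form a dense open set, and so do the nonconstant functions. Baire's theorem gives a nonconstant H\"older function with $\liminf_n\sum_i\Var[z(V_i)]=0$.
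\end{Remark}

\begin{Remark}\label{piece}
On the unit square, let $y(u)=\mathbf 1\{u_1\leq1/2\}$ and take the grid of side $\delta=1/m$ with $m$ even. Merge two squares whose common side lies on the line $u_1=1/2$, and divide their union horizontally into two equal rectangles. Conditions (\ref{diam}) and (\ref{area}) still hold. Only the two new strata contribute to the error, and $(\widehat T_n-T)/\delta^2+1$ is binomial with parameters $2$ and $1/2$. Thus (\ref{clt}) fails.

On the other hand, the last paragraph of Result~\ref{R4} needs only that the $X_i$ be uniformly $o(\sigma_n)$. Under (\ref{diam}), it proves (\ref{clt}) for any bounded $y$ with $n\sigma_n\rightarrow\infty$, and for any H\"older $y$ with $n^{1+\alpha/2}\sigma_n\rightarrow\infty$.
\end{Remark}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Barabesi, L., Franceschi, S. and Marcheselli, M. (2012). Properties of design-based estimation under stratified spatial sampling with application to canopy coverage estimation. \emph{Ann. Appl. Stat.} \textbf{6} 210--228.
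\item Brandolini, L., Chen, W. W. L., Colzani, L., Gigante, G. and Travaglini, G. (2019). Discrepancy and numerical integration on metric measure spaces. \emph{J. Geom. Anal.} \textbf{29} 328--369.
\item Cordy, C. B. (1993). An extension of the Horvitz--Thompson theorem to point sampling from a continuous universe. \emph{Statist. Probab. Lett.} \textbf{18} 353--362.
\item DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer, Berlin.
\item Galerne, B. (2011). Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. \emph{Image Anal. Stereol.} \textbf{30} 39--51.
\item Haber, S. (1966). A modified Monte-Carlo quadrature. \emph{Math. Comp.} \textbf{20} 361--368.
\item He, Z. and Owen, A. B. (2016). Extensible grids: Uniform sampling on a space filling curve. \emph{J. R. Stat. Soc. Ser. B} \textbf{78} 917--931.
\item He, Z. and Zhu, L. (2019). Asymptotic normality of extensible grid sampling. \emph{Stat. Comput.} \textbf{29} 53--65.
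\item Mat\'ern, B. (1960). Spatial variation. \emph{Meddelanden fr{\aa}n Statens Skogsforskningsinstitut} \textbf{49}, no.~5.
\item Stevens, D. L. (1997). Variable density grid-based sampling designs for continuous spatial populations. \emph{Environmetrics} \textbf{8} 167--195.
\end{list}

\end{document}
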